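\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\payoff}[2]{\pi_{#1,#2}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\producer}{\mathcal{P}}
\newcommand{\scrounger}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Under Scramble Competition, Extra Food can Cost Foragers \\ up to Two Thirds of their Intake, and No More}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vacus and Korman showed that increasing a food that scroungers can find for themselves may lower the equilibrium intake of a small foraging group. We determine how severe and how widespread the harm from extra food is under scramble competition. Our model has identical, well-mixed animals, any mixture of food patches, and any arrival times. Those present at a patch feed at equal rates until it is empty. When only producers find food, we compute the exact worst-case intake for every group size and every amount of added food. For instance, $10\%$ more food can lower intake by about $27\%$ in a group of ten. In large groups the loss can approach two thirds. It never exceeds two thirds, even if scroungers also find food, and whichever coarse correlated equilibria are compared. In the large-group limit, with a constant feeding rate and only producers finding food, we prove that the necessary condition of Vacus and Korman is also sufficient: whenever a producer's intake depends on the fraction of scroungers, any fixed amount of extra food lowers intake if it comes in large enough patches. Finally, in a planar population regulated only by scrounging, a small enrichment can reduce the sustainable density by an arbitrarily large factor, provided that scroungers are initially rare enough.
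\end{abstract}

\subsection*{}

\noindent Braess's paradox, by which a new road can slow every driver down, began as an example on four nodes \cite{braess}. It became a theory when two questions were answered. The first is where it can occur: among undirected two-terminal networks, exactly in those that are not series-parallel \cite{milchtaich}. The second is how bad it can be: with affine latencies, the delay grows by a factor of at most $4/3$, and this is tight \cite{roughgarden_tardos}. We answer the corresponding questions for a recently discovered paradox of social foraging.

Animals that forage together can search for food themselves, as {\em producers}, or join the discoveries of others, as {\em scroungers}. The balance between these roles is the subject of {\em Producer-Scrounger (PS)} games \cite{barnard,vickery1991,giraldeau_caraco}. In the classical game \cite{vickery1991}, the finder of a patch eats a fixed portion alone. All scroungers then arrive together and split the rest with it.

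Vacus and Korman \cite{vk} added to this game a second food, ``low-hanging fruit'', which scroungers can also find. They discovered that increasing it may attract so many animals to scrounging that everyone eats less, and called this the {\em Reverse-Correlation} phenomenon. They established it for groups of two and three, and simulated groups of four. They also proved that it requires the payoff of a producer to be sensitive to the fraction of scroungers, and suggested that it could make a population shrink. Their work leaves open whether the phenomenon needs the second food, whether it survives in large groups, how large the loss can be, and when their necessary condition is sufficient.

This paper settles these questions for scramble competition among identical animals. The only ingredient we add is that scroungers need not all arrive at once. Travel times and staggered arrivals have been modeled before, in studies of joining and leaving decisions \cite{ruxton,hamelin} and in spatial simulations \cite{beauchamp}, and simulations have linked variable patch quality to increased scrounging \cite{afshar}. The effect of scrounging on population dynamics has been studied in \cite{coolen,toyokawa,vickery2020}, mainly as a stabilizing force. To our knowledge, no earlier work gives a worst-case bound for the phenomenon, or a converse to the necessary condition, over a general class of PS games.

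\subsection*{Results}

We study one family of PS games, which we call the {\em Scramble game}. The payoff of an animal is its expected calorie intake. Unless stated otherwise, only producers find food, and payoffs are evaluated at the Evolutionarily Stable Strategy (ESS), which is then unique (SI, Lemma~\ref{lem:ess}). Formal definitions appear in Methods.

\paragraph{The Scramble game.}
Picture a flock of $n$ birds in a field. A producer that finds a patch of seeds starts eating. The scroungers come over one after another, in random order, and some may arrive too late. The birds present at the patch feed at equal rates and stay until it is empty. An additional feeder never leaves more food for a latecomer, and never benefits the finder. The patch sizes, the arrival times and the speed of depletion are otherwise arbitrary.

The {\em supply} is the expected amount of food that one producer finds. An {\em enrichment} adds patches or enlarges existing ones, so it cannot hurt a producer as long as nobody changes role.

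\paragraph{The worst case.}
Our main result determines the most damage that a given amount of food can do (SI, Theorem~\ref{thm:main}). Let $n\geq 3$, and suppose that an enrichment multiplies the supply by $1+\eps$. Then the equilibrium intake is multiplied by at least
\begin{equation}\label{eq:curve}
\Phi_n(\eps)=(1+\eps)\,x_n,\qquad\text{where $x_n\in(0,1]$ solves}\quad 3\eps\,\bigl(G_n(x)-1\bigr)=1-x,
\end{equation}
and
\begin{equation}\label{eq:G}
G_n(x)=\frac1n\sum_{i=0}^{n-2}(n-1-i)\,x^i .
\end{equation}
This bound is attained for every $n$ and every $\eps$. The worst case always has the same form. Initially, each patch can be reached by exactly two neighbors of the finder, and the added patches can be reached by the whole group. Table~\ref{tab:values} lists some values.

\begin{table}[htbp]
\centering
\begin{tabular}{l|cccc}
Added food & $1\%$ & $10\%$ & $25\%$ & $100\%$\\ \hline
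$n=5$ & 0.98 & 0.89 & 0.84 & 0.92\\
$n=10$ & 0.93 & 0.73 & 0.65 & 0.61\\
$n\to\infty$ & 0.85 & 0.64 & 0.54 & 0.42
\end{tabular}
\caption{{\bf The worst case.} Intake after enrichment as a fraction of intake before it, $\Phi_n(\eps)$, rounded to two decimals.}
\label{tab:values}
\end{table}

In particular, the phenomenon occurs without low-hanging fruit for every $n\geq4$. As $n\to\infty$, the curve converges to
\[
\Phi(\eps)=(1+\eps)\left(1+\tfrac32\eps-\sqrt{3\eps+\tfrac94\eps^2}\right).
\]
Near zero, $\Phi(\eps)\approx1-\sqrt{3\eps}$, so there is no limit on the number of calories lost per calorie added. As $\eps$ grows, $\Phi(\eps)$ decreases to $1/3$.

\paragraph{Arbitrary equilibria.}
Real animals may specialize in one role, or keep adjusting their behavior by learning. We prove that the factor $3$ holds between any two {\em coarse correlated equilibria}, one before enrichment and one after it (SI, Theorem~\ref{thm:cce}). This notion covers all pure and mixed Nash equilibria, and the long-run behavior of no-regret learners. The bound also allows scroungers to find food, and so it covers the Foraging game of \cite{vk}.

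\paragraph{A necessary and sufficient condition.}
Next we fix the distribution of patch sizes and arrival times, take a constant feeding rate, and let the group grow. Call a patch {\em contested} if, when everyone else scrounges, some of them reach it before it is empty and others arrive after. We prove a dichotomy for the large-group limit (SI, Theorem~\ref{thm:iff}).

If no patches are contested, then no enrichment lowers intake. Otherwise, {\em every} amount of extra food lowers intake, provided that it comes as {\em windfalls}, that is, in patches that are large and rare enough. In the limit of very large windfalls, intake decreases strictly with the amount added, all the way down to what a lone producer obtains among scroungers. The second case holds exactly when a producer's payoff depends on the fraction of scroungers. Hence, in this setting, the necessary condition of \cite{vk} is sufficient.

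For example, suppose that an animal eats one seed per second, that the $j$-th nearest neighbor needs $j$ seconds to arrive, and that every patch holds $5$ seeds. All animals produce, and each eats $5$ seeds in the time it takes to find a patch. Windfalls can bring this figure arbitrarily close to $8/3$, although all the original patches are still there.

\paragraph{Population density.}
Finally, we scatter the animals at random in the plane and ask for the density at which intake just covers their needs. Scrounging is the only form of density dependence in this model. Let $q$ be the fraction of scroungers at that density. Increasing the supply by a factor $1+\eps$, through very large windfalls, multiplies the sustainable density by a factor approaching
\[
\frac{(1+\eps)\,q}{q+\eps},
\]
and no way of adding or enlarging patches does worse (SI, Theorem~\ref{thm:population}). If one animal in ten scrounges, then $10\%$ more food can remove nearly $45\%$ of the population.

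\subsection*{Discussion}

The harm done by windfalls has a simple explanation. A very large patch attracts a crowd, so its finder keeps a negligible fraction of it. Such patches therefore reward scroungers and hardly reward producers. The additional scroungers that they support also visit the ordinary patches, which lowers the intake of producers. At equilibrium all animals eat as much as a producer does, so all of them lose.

This also explains why the classical game hides the effect. If all scroungers arrive together, then a producer in a large group keeps its head start and essentially nothing else, whatever the fraction of scroungers. By contrast, if arrival times grow without bound across the group, then every patch that can be scrounged at all is contested. For large groups spread out in space, the model thus predicts that vulnerability to extra food is the rule. An experiment could test this by giving a flock the same supplement either as scattered single seeds or as a few large heaps. The population decline found here takes place at a stable equilibrium, unlike the oscillations in Rosenzweig's paradox of enrichment \cite{rosenzweig}.

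The factor $3$ relies on equal feeding rates. Suppose instead that the finder's nearest neighbor, when scrounging, could seize a fraction $1-\eta$ of each ordinary patch, and that nobody else could reach it. The calculation in our worst-case example then gives the large-group ratio $(1+\eps)\eta/(\eps+\eta)$, which can be arbitrarily small. We have also assumed that animals are identical and well mixed, and that producers do not reduce each other's finding rates. Dominance hierarchies, fixed social networks and the Company game of \cite{vk} lie outside our theorems.

\subsection*{Methods}

\paragraph{Patches.}
There are $n\geq2$ animals. When one of them finds a patch, the other $n-1$ are ranked uniformly at random, independently of the patch and of their roles. Let $\xi_j=1$ if the animal of rank $j$ is a scrounger, and $\xi_j=0$ otherwise. Write $K_j=\xi_1+\dots+\xi_j$, with $K_0=0$, and let $\one$ be the all-ones vector.

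A {\em patch} consists of a size $F\geq0$ and functions
\[
F=R_0\geq R_1(\xi)\geq\dots\geq R_{n-1}(\xi)\geq R_n=0,
\]
where $R_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. It is the food left at the moment when the animal of rank $j$ would arrive. Food eaten between two such moments is split equally among those present. The finder therefore eats
\begin{equation}\label{eq:T}
T(\xi)=\sum_{j=0}^{n-1}\frac{R_j-R_{j+1}}{1+K_j}\;\geq\;\frac Fn .
\end{equation}
We assume that $T$ and all the $R_j$ are non-increasing in every coordinate of $\xi$.

\paragraph{Environments and enrichment.}
An {\em environment} is a finite measure $\mu$ on patches, giving the rates at which a producer finds them. Its supply is $M=\int F\,d\mu$, and we assume $0<M<\infty$. We write
\[
\tau=\int T(\one)\,d\mu\;\geq\;M/n
\]
for the payoff of a lone producer. A producer obtains at least $\tau$ whatever the others do.

A patch $(F',R')$ {\em enlarges} $(F,R)$ if $F'-R_j'(\xi)\geq F-R_j(\xi)$ for all $\xi$ and $1\leq j\leq n$. That is, it holds at least as much food, and at least as much has been eaten by each arrival. An {\em enrichment} replaces patches by enlargements and adds new patches, which we regard as enlargements of the empty patch. It is an {\em $\eps$-enrichment} if the new supply is $(1+\eps)M$. Primes always denote quantities after enrichment.

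In the {\em two-food} version, used only in Section~\ref{sec:cce}, each scrounger also finds patches according to a second measure, with finite supply $L\geq0$. These are shared by the same rules, and an enrichment may enrich both measures. The Foraging game of \cite{vk} is the case in which producers find one patch of size $1+\gamma$, scroungers find one of size $\gamma$, and $R_1=\dots=R_{n-1}=(1-s)F$.

\paragraph{Equilibria.}
As in \cite{vk}, let $\payoff{r}{p}$ be the payoff of an animal that produces with probability $r$, when the others produce independently with probability $p$. A strategy $p_\star$ is an ESS \cite{smith} if, for every $p\neq p_\star$, we have $\payoff{p_\star}{p_\star}\geq\payoff{p}{p_\star}$, and in case of equality $\payoff{p_\star}{p}>\payoff{p}{p}$. We write $\pi_\star=\payoff{p_\star}{p_\star}$.

A {\em coarse correlated equilibrium} is a probability distribution over assignments of roles, under which no animal can raise its expected payoff by always producing or by always scrounging. Its {\em mean payoff} is the expected payoff averaged over the animals.

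\clearpage
\centerline{\huge Supplementary Information}
\vspace{30pt}

\section{Uniqueness of ESS}\label{sec:ess}

We first express both payoffs through a single function. Let
\[
c(k)=\frac1{k+1}-\frac1{k+2}=\frac1{(k+1)(k+2)} .
\]
Summation by parts in Eq.~\eqref{eq:T} gives
\begin{equation}\label{eq:loss}
F-T(\xi)=\sum_{j=1}^{n-1}\xi_j\,R_j\,c(K_{j-1}).
\end{equation}
In words, a scrounger of rank $j$ lowers the finder's prospective share of the remaining food by $c(K_{j-1})$. Let $\bbE_p$ denote expectation when the $\xi_j$ are independent and $\Pr(\xi_j=0)=p$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(p)=\sum_{j=1}^{n-1}\int\bbE_p\bigl[R_j\,c(K_{j-1})\bigr]\,d\mu .
\end{equation}
Each function $R_j\,c(K_{j-1})$ is non-negative and non-increasing in $\xi$. Hence each summand is a polynomial in $p$ that is non-negative and non-decreasing on $[0,1]$.

\begin{lemma}\label{lem:payoffs}
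For every $p\in[0,1]$, we have $\payoff1p=M-(1-p)\Lambda(p)$ and $\payoff0p=p\,\Lambda(p)$. Consequently,
\[
\payoff1p-\payoff0p=M-\Lambda(p)\qquad\text{and}\qquad\payoff pp=pM .
\]
\end{lemma}
\begin{proof}
The first formula follows from Eq.~\eqref{eq:loss}, because $\xi_j$ is independent of $R_j\,c(K_{j-1})$. All food found is eaten, so by symmetry $p\,\payoff1p+(1-p)\,\payoff0p=pM$. This gives the second formula for $p<1$, and continuity gives it for $p=1$.
\end{proof}

\begin{lemma}\label{lem:ess}
Every environment has a unique ESS $p_\star$. It satisfies $p_\star>0$ and $\pi_\star=p_\star M\geq\tau$. Moreover, $\Lambda<M$ on $[0,p_\star)$ and $\Lambda>M$ on $(p_\star,1]$. In particular, $\Lambda(p_\star)\leq M$, with equality if $p_\star<1$.
\end{lemma}
\begin{proof}
We have $\Lambda(0)=M-\tau<M$, and the polynomial $\Lambda$ is either constant or strictly increasing on $[0,1]$. So there is exactly one $p_\star\in(0,1]$ with the stated signs. By Lemma~\ref{lem:payoffs},
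\[
\payoff rp-\payoff pp=(r-p)\bigl(M-\Lambda(p)\bigr).
\]
Taking $p=p_\star$ shows that $p_\star$ is a best reply to itself. Taking $r=p_\star$ shows that $\payoff{p_\star}p>\payoff pp$ for every $p\neq p_\star$. Thus $p_\star$ is an ESS, and no other strategy is a best reply to itself. Finally, $\pi_\star\geq\payoff1{p_\star}\geq\tau$.
\end{proof}

\section{Analysis of the Worst Case}\label{sec:worst}

This section proves our main theorem. Recall $G_n$ and $\Phi_n$ from Eqs.~\eqref{eq:curve} and~\eqref{eq:G}. For $n\geq3$ and $\eps>0$, the function
\[
f_n(x)=3\eps\bigl(G_n(x)-1\bigr)-(1-x)
\]
is strictly increasing on $[0,1]$, with $f_n(0)<0$ and $f_n(1)=3\eps(n-3)/2\geq0$. Its root $x_n$ is therefore well defined.

\begin{theorem}\label{thm:main}
Consider the Scramble game in which only producers find food. Let $n\geq3$ and $\eps>0$.
\begin{itemize}
\item[(a)] Every $\eps$-enrichment of every environment satisfies $\pi_\star'\geq\Phi_n(\eps)\,\pi_\star$.
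\item[(b)] Equality holds for some environment and some $\eps$-enrichment that only adds patches.
\item[(c)] For fixed $n$ and $\eps\to0$, we have $\Phi_n(\eps)=1-\frac{3n-11}{2}\,\eps+O(\eps^2)$. For fixed $\eps$ and $n\to\infty$, $\Phi_n(\eps)$ decreases to $\Phi(\eps)$. The function $\Phi$ decreases strictly from $1$ to $1/3$ on $(0,\infty)$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}

We need two estimates. The first limits how much new food can favor scroungers.

\begin{lemma}\label{lem:enrich}
We have $G_n(p)=\sum_{j=1}^{n-1}\bbE_p[c(K_{j-1})]$. For $p<1$, this increases to $1/(1-p)$ as $n\to\infty$. Every $\eps$-enrichment satisfies
\[
\Lambda'(p)\leq\Lambda(p)+\eps M\,G_n(p)\quad\text{for all $p\in[0,1]$},\qquad\text{and}\qquad\tau'\geq\tau .
\]
\end{lemma}
\begin{proof}
Consider the patch with $F=R_1=\dots=R_{n-1}=1$. For $p<1$, its finder eats on average
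\[
\bbE_p\Bigl[\frac1{1+K_{n-1}}\Bigr]=\int_0^1\bigl(p+(1-p)u\bigr)^{n-1}du=\frac{1+p+\dots+p^{n-1}}n .
\]
By Eq.~\eqref{eq:loss},
\[
\sum_{j=1}^{n-1}\bbE_p[c(K_{j-1})]=\frac1n\sum_{j=0}^{n-1}\frac{1-p^j}{1-p}=G_n(p).
\]
This proves the first two assertions, the case $p=1$ following by continuity.

An enlargement satisfies $R_j'\leq R_j+(F'-F)$. Substituting in Eq.~\eqref{eq:Lambda} gives the bound on $\Lambda'$. Since $G_n(0)<1$, we also get $\tau'=(1+\eps)M-\Lambda'(0)\geq M-\Lambda(0)=\tau$.
\end{proof}

The second estimate is the main step. It says that scroungers must compete with each other at a certain minimum rate, whatever the patches and arrival times.

\begin{lemma}\label{lem:key}
In every environment, the function
\[
p\longmapsto\frac{2\Lambda(p)-M}{1+2p}
\]
is non-decreasing on $[0,1]$. Consequently, for every $p\leq p_\star$,
\begin{equation}\label{eq:gap}
M-\Lambda(p)\geq M\,\frac{p_\star-p}{1+2p_\star}.
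\end{equation}
\end{lemma}
\begin{proof}
The quantity $R_1$ does not depend on $\xi$, and $c(0)=1/2$. Separating the first summand of Eq.~\eqref{eq:Lambda}, we obtain
\[
2\Lambda(p)-M=-\int(F-R_1)\,d\mu+2\sum_{j=2}^{n-1}\int\bbE_p\bigl[R_j\,c(K_{j-1})\bigr]\,d\mu .
\]
The first term is a non-positive constant, so its ratio to $1+2p$ is non-decreasing. The same holds for each of the other terms, by Claim~\ref{claim:monotone} below with $r=j-1$.

For $p\leq p_\star$, monotonicity and $\Lambda(p_\star)\leq M$ give $2\Lambda(p)-M\leq M(1+2p)/(1+2p_\star)$. This rearranges to Eq.~\eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\bf (a)} Let $y=p_\star'/p_\star$. By Lemma~\ref{lem:ess}, $\pi_\star'/\pi_\star=(1+\eps)y$, so we must show that $y\geq x_n$. We may assume that $y<1$. Then $p_\star'<1$, and Lemmas~\ref{lem:ess} and~\ref{lem:enrich} give
\[
(1+\eps)M=\Lambda'(p_\star')\leq\Lambda(p_\star')+\eps M\,G_n(p_\star').
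\]
Together with Eq.~\eqref{eq:gap}, this yields
\begin{equation}\label{eq:combine}
\eps\bigl(G_n(p_\star')-1\bigr)\geq1-\frac{\Lambda(p_\star')}M\geq\frac{p_\star-p_\star'}{1+2p_\star}\geq p_\star\,\frac{1-y}3 .
\end{equation}
The polynomial $G_n-1$ has constant term $-1/n$, and its other coefficients are non-negative. Since $p_\star'=p_\star y$ and $p_\star\leq1$, comparing term by term gives
\[
G_n(p_\star')-1\leq p_\star\bigl(G_n(y)-1\bigr).
\]
Substituting in Eq.~\eqref{eq:combine} and dividing by $p_\star$, we get $f_n(y)\geq0$. Hence $y\geq x_n$.

{\bf (b)} Let producers find, at rate $1$, the patch with $F=R_1=R_2=1$ and $R_j=0$ for $j\geq3$. Then $M=1$ and $\Lambda(p)=G_3(p)=(2+p)/3$, so $p_\star=\pi_\star=1$. Now add, at rate $\eps$, the patch with $F=R_1=\dots=R_{n-1}=1$. Then
\[
\Lambda'(p)-M'=\frac{2+p}3+\eps\,G_n(p)-(1+\eps)=\frac{f_n(p)}3 .
\]
Thus $p_\star'=x_n$ and $\pi_\star'=(1+\eps)x_n$.

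{\bf (c)} As $\eps\to0$, Eq.~\eqref{eq:curve} first gives $1-x_n=O(\eps)$, and then $1-x_n=\frac32(n-3)\eps+O(\eps^2)$. The expansion of $\Phi_n$ follows.

By Lemma~\ref{lem:enrich}, for $x<1$ the sequence $f_n(x)$ increases to $3\eps x/(1-x)-(1-x)$. This limit is strictly increasing in $x$. Hence $x_n$ decreases to the root $x\in(0,1)$ of $3\eps x=(1-x)^2$, namely $x=1+\frac32\eps-\sqrt{3\eps+\frac94\eps^2}$. For this root,
\[
\Phi(\eps)=(1+\eps)x=x+\frac{(1-x)^2}3=\frac{1+x+x^2}3 .
\]
As $\eps$ goes from $0$ to $\infty$, the root decreases strictly from $1$ to $0$, which completes the proof.
\end{proof}

\subsection{Technical Claims}

In both claims, $r\geq1$ and $R:\{0,1\}^r\to[0,\infty)$ is non-increasing in every coordinate.

\begin{claim}\label{claim:monotone}
Let $h(p)=\bbE_p[R\,c(K_r)]$. Then $h(p)/(1+2p)$ is non-decreasing on $[0,1]$.
\end{claim}
\begin{proof}
We write $h$ in Bernstein form, a standard tool for multi-player games \cite{pena}. Let $\rho_k$ be the average of $R$ over vectors with exactly $k$ ones. Adding a one at a random empty position turns a uniform vector with $k$ ones into a uniform vector with $k+1$ ones. Hence $\rho_k\geq\rho_{k+1}$.

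Put $u_k=\rho_k\,c(k)$ and $d_k=u_k-u_{k+1}$. Since $c(k)/c(k+1)=1+2/(k+1)$, we have
\begin{equation}\label{eq:dk}
d_k\geq\frac{2u_{k+1}}{k+1}\geq\frac{2u_{k+1}}r\geq0\qquad\text{for }0\leq k\leq r-1 .
\end{equation}
Let $\beta_k=\binom{r-1}k(1-p)^kp^{r-1-k}$. As $h(p)=\bbE_p[u_{K_r}]$, conditioning on $K_{r-1}$ and differentiating give, respectively,
\[
h(p)=\sum_{k=0}^{r-1}\beta_k\,(u_{k+1}+p\,d_k)\qquad\text{and}\qquad\frac{dh}{dp}=r\sum_{k=0}^{r-1}\beta_k\,d_k .
\]
Therefore
\[
(1+2p)\frac{dh}{dp}-2h=\sum_{k=0}^{r-1}\beta_k\Bigl[(r\,d_k-2u_{k+1})+2p\,(r-1)\,d_k\Bigr],
\]
and this is non-negative by Eq.~\eqref{eq:dk}.
\end{proof}

The next claim, used in Section~\ref{sec:cce}, does not require independence.

\begin{claim}\label{claim:dependent}
If $\xi\in\{0,1\}^r$ is random and $\Pr(\xi_i=0)=p$ for every $i$, then $\bbE[R\,c(K_r)]\geq(1+2p)\,R(\one)\,c(r)$.
\end{claim}
\begin{proof}
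The sequence $c$ is convex, and $c(r-1)=(1+2/r)\,c(r)$. So $c(r-i)\geq(1+2i/r)\,c(r)$ for all integers $0\leq i\leq r$. The claim follows from $R\geq R(\one)$ and $\bbE[r-K_r]=rp$.
\end{proof}

\section{Analysis of Arbitrary Equilibria}\label{sec:cce}

We now turn to the two-food version. As in the theory of the price of anarchy \cite{blum,smoothness}, we prove an inequality for every assignment of roles, and then average it.

\begin{theorem}\label{thm:cce}
Consider the two-food Scramble game with $n\geq2$. The mean payoff $W$ of every coarse correlated equilibrium satisfies
\[
\max\{\tau,L\}\leq W\leq\max\{3\tau,L\}.
\]
Consequently, if $W'$ is the mean payoff of any coarse correlated equilibrium after any enrichment, then $W'\geq W/3$. No constant larger than $1/3$ is valid for all $n$.
\end{theorem}

We first compute the payoffs. For $0\leq k\leq n-2$, let
\begin{equation}\label{eq:b}
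b_k=\sum_{j=1}^{n-1}\int\bbE\bigl[R_j\,c(K_{j-1})\,\big|\,\xi_j=1\bigr]\,d\mu,
\end{equation}
where $\xi$ is uniform among the vectors in $\{0,1\}^{n-1}$ with $k+1$ ones. The coupling in the proof of Claim~\ref{claim:monotone} shows that $b_k$ is non-increasing in $k$. By Eq.~\eqref{eq:loss}, a producer facing $k+1$ scroungers loses $(k+1)b_k/(n-1)$ in expectation. In particular, $b_{n-2}=M-\tau$. By symmetry, each of these scroungers receives $b_k/(n-1)$ from that producer. Also by symmetry, the expected transfers between scroungers cancel.

Set $b_{-1}=b_0$ and $b_{n-1}=b_{n-2}$. If exactly $k$ of the other animals scrounge, the payoffs of the two roles are thus
\begin{equation}\label{eq:pure}
\pi_\producer(k)=M-\frac k{n-1}\,b_{k-1}\qquad\text{and}\qquad\pi_\scrounger(k)=L+\frac{n-1-k}{n-1}\,b_k .
\end{equation}

\begin{lemma}\label{lem:deviation}
For every $0\leq k\leq n-1$,
\[
\pi_\scrounger(k)-\pi_\producer(k)\geq L+\Bigl(1-\frac kn\Bigr)M-3\tau .
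\]
\end{lemma}
\begin{proof}
For $k=n-1$ the left side equals $L-\tau$, and the inequality follows from $\tau\geq M/n$.

Let $k\leq n-2$. Since $b_{k-1}\geq b_k$, Eq.~\eqref{eq:pure} shows that the left side is at least $L+b_k-M$. Put $p=1-k/(n-2)$, or $p=0$ if $n=2$. In the $j$-th summand of Eq.~\eqref{eq:b}, every coordinate other than $\xi_j$ vanishes with probability $p$. The first summand equals $A/2$, where $A=\int R_1\,d\mu\leq M$. Applying Claim~\ref{claim:dependent} to the other summands gives
\[
b_k-A/2\geq(1+2p)\,(b_{n-2}-A/2)=(1+2p)\,(M-\tau-A/2).
\]
Using $A\leq M$ and then $\tau\geq M/n$, we deduce that
\[
b_k-M\;\geq\;pM-(1+2p)\tau\;=\;pM+2(1-p)\tau-3\tau\;\geq\;\Bigl(p+\frac{2(1-p)}n\Bigr)M-3\tau .
\]
The coefficient of $M$ equals $1-k/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cce}]
Always producing yields at least $\tau$, and always scrounging yields at least $L$. This proves the lower bound.

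Let $w$ be the random fraction of producers. All food found is eaten, so $W=\bbE[wM+(1-w)L]\leq L+M\,\bbE[w]$. If $\bbE[w]=0$, then $W=L$. Assume that $\bbE[w]>0$. Each producer faces $k=n(1-w)$ scroungers. Averaging over the animals the condition that always scrounging brings no gain, and applying Lemma~\ref{lem:deviation}, we obtain
\[
0\geq\bbE\bigl[w\,(L+wM-3\tau)\bigr]\geq\bbE[w]\,\bigl(L+M\,\bbE[w]-3\tau\bigr),
\]
where the last step uses $\bbE[w^2]\geq\bbE[w]^2$. Hence $W\leq3\tau$, which proves the upper bound.

After enrichment, $L'\geq L$, and $\tau'\geq\tau$ by Lemma~\ref{lem:enrich}. So $W'\geq\max\{\tau,L\}\geq W/3$. An ESS is a coarse correlated equilibrium, so parts (b) and (c) of Theorem~\ref{thm:main} show that the constant is optimal, already for $L=0$.
\end{proof}

\section{A Necessary and Sufficient Condition for the Reverse-Correlation phenomenon}\label{sec:iff}

\subsection{Preliminaries}

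From now on, only producers find food, and every animal feeds at unit rate. A {\em habitat} is a finite measure $\mu$ on sequences $(F;t_1,t_2,\dots)$, where $F>0$ is a patch size and $0<t_1\leq t_2\leq\cdots$ are finite arrival times. We again assume that $M=\int F\,d\mu\in(0,\infty)$. For each $n$, a habitat defines an environment through
\[
R_j=\Bigl(F-t_j-\sum_{i<j}\xi_i\,(t_j-t_i)\Bigr)^+,\qquad1\leq j\leq n-1 .
\]
The finder's intake $T_n(\xi)$ is the time at which the patch runs out. It is the unique solution of
\begin{equation}\label{eq:depletion}
T+\sum_{j<n}\xi_j\,(T-t_j)^+=F .
\end{equation}
It is non-increasing in $\xi$ and in $n$. Its limit $T_\infty(\xi)$ satisfies, for every $j$,
\begin{equation}\label{eq:Tbounds}
\min\{F,t_1\}\leq T_\infty(\xi)\leq\min\Bigl\{F,\;t_j+\frac F{1+K_j}\Bigr\}.
\end{equation}
A patch is {\em contested} if $t_1<T_\infty(\one)<t_J$ for some $J$. In the classical game all the $t_j$ are equal, so no patch is contested. If $t_j\to\infty$, then a patch is contested exactly when $t_1<F$.

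For $p\in[0,1)$, dominated convergence gives the limiting payoff of a producer:
\[
P(p)=\lim_{n\to\infty}\payoff1p=\int\bbE_p[T_\infty]\,d\mu .
\]
In particular, $P(0)>0$ is the limiting payoff of a lone producer.

\begin{lemma}\label{lem:limit}
For every habitat, the ESS converges as $n\to\infty$ to some $p_\infty\in(0,1]$. The function $P$ is continuous on $[0,1)$, and on this interval $P(p)-pM$ has the same sign as $p_\infty-p$. Moreover, $P(p)/p$ decreases strictly from $\infty$ to $M$ on $(0,p_\infty)$.
\end{lemma}
\begin{proof}
Write $\Lambda_n$ for the function \eqref{eq:Lambda} with $n$ animals. Its summands do not depend on $n$, so $\Lambda_n$ increases to the sum $\Lambda_\infty$ of an infinite series. By Lemma~\ref{lem:payoffs}, $\Lambda_\infty$ is finite on $[0,1)$, and
\begin{equation}\label{eq:PLambda}
P(p)-pM=(1-p)\bigl(M-\Lambda_\infty(p)\bigr).
\end{equation}
The summands are non-negative, non-decreasing polynomials. So the series converges uniformly on $[0,p]$ for each $p<1$. Thus $\Lambda_\infty$ is continuous on $[0,1)$, and it is either constant or strictly increasing there. Also, $\Lambda_\infty(0)=M-P(0)<M$.

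Let $p_\infty=\sup\{p<1:\Lambda_\infty(p)<M\}$. Then $p_\infty>0$, and $M-\Lambda_\infty(p)$ has the sign of $p_\infty-p$. For any $p\in[0,1)$ other than $p_\infty$, the same holds for $M-\Lambda_n(p)$ when $n$ is large. By Lemma~\ref{lem:ess}, the ESS converges to $p_\infty$.

Finally, by Eq.~\eqref{eq:PLambda}, $P(p)/p-M$ is the product of $(1-p)/p$ and $M-\Lambda_\infty(p)$. On $(0,p_\infty)$ both factors are positive, the first is strictly decreasing, and the second is non-increasing. The product tends to $\infty$ as $p\to0$, and to $0$ as $p\to p_\infty$.
\end{proof}

We call $\pi_\infty=p_\infty M=\lim_n\pi_\star$ the {\em large-group payoff}. One habitat {\em enriches} another if it does so for every $n$. To add {\em $(\eps,H)$-windfalls} is to add patches of size $H$ at rate $\eps M/H$, with arrival times distributed as those of a random patch of the original habitat. This is an $\eps$-enrichment, and we denote its large-group payoff by $\pi_\infty(\eps,H)$.

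\begin{theorem}\label{thm:iff}
For every habitat, the following are equivalent.
\begin{itemize}
\item[(i)] The contested patches have positive measure.
\item[(ii)] The producer's payoff $P$ is not constant on $[0,1)$.
\item[(iii)] Some enrichment strictly lowers the large-group payoff.
\item[(iv)] For every $\eps>0$, we have $\pi_\infty(\eps,H)<\pi_\infty$ for all sufficiently large $H$.
\end{itemize}
When they hold, $\Pi(\eps)=\lim_{H\to\infty}\pi_\infty(\eps,H)$ exists and decreases strictly from $\pi_\infty$ to $P(0)$ on $(0,\infty)$. In all cases, no enrichment brings the large-group payoff below $P(0)$.
\end{theorem}

The implication (iii)$\Rightarrow$(ii) is the large-group form of the necessary condition in \cite{vk}.

\subsection{Proof of Theorem \ref{thm:iff}}

\begin{claim}\label{claim:contested}
If (i) holds, then $P$ is strictly increasing on $[0,1)$. Otherwise, $P$ is constant.
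\end{claim}
\begin{proof}
Fix a patch and write $\theta=T_\infty(\one)$. If $\theta<t_J$ for some $J$, then $T_n(\one)<t_J$ for large $n$, and Eq.~\eqref{eq:depletion} gives
\begin{equation}\label{eq:theta}
\theta+\sum_{j<J}(\theta-t_j)^+=F .
\end{equation}

Suppose that the patch is contested, so that $t_1<\theta<t_J$. Then $\theta<F$. Let $p<\hat p<1$. Using independent uniform variables $U_j$ on $[0,1]$, set $\xi_j=1$ when $U_j>p$, and $\hat\xi_j=1$ when $U_j>\hat p$. Then $\hat\xi\leq\xi$, so $T_\infty(\hat\xi)\geq T_\infty(\xi)$. With probability $(\hat p-p)^{J-1}>0$, we have $\xi_j=1$ and $\hat\xi_j=0$ for all $j<J$. On this event,
\[
T_\infty(\xi)=\theta<\min\{F,t_J\}\leq T_\infty(\hat\xi).
\]
Hence $\bbE_p[T_\infty]$ is strictly increasing in $p$.

Suppose now that the patch is not contested. If $\theta<t_J$ for some $J$, then $\theta\leq t_1$, and Eq.~\eqref{eq:theta} gives $\theta=F$. So $T_\infty(\xi)=F$ for all $\xi$. Otherwise, $t_j\leq\theta$ for all $j$, and Eq.~\eqref{eq:Tbounds} gives $\theta\leq T_\infty(\xi)\leq\theta+F/(1+K_j)$. For $p<1$ we have $K_j\to\infty$ almost surely, so $T_\infty=\theta$ almost surely. In both cases $\bbE_p[T_\infty]$ does not depend on $p$. Integrating over the patches proves the claim.
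\end{proof}

\begin{claim}\label{claim:windfall}
For every habitat and every $\eps>0$, the limit $\Pi(\eps)$ exists and equals $P(p_\eps)$, where $p_\eps$ decreases strictly from $p_\infty$ to $0$ as $\eps$ goes from $0$ to $\infty$. Moreover, $\Pi(\eps)\to\pi_\infty$ as $\eps\to0$.
\end{claim}
\begin{proof}
By Lemma~\ref{lem:limit}, there is a unique $p_\eps\in(0,p_\infty)$ with $P(p_\eps)=(1+\eps)Mp_\eps$, and it has the stated monotonicity and limits. The same lemma shows that $P(p)-(1+\eps)Mp$ has the sign of $p_\eps-p$ throughout $[0,1)$.

With $(\eps,H)$-windfalls, the producer's limiting payoff becomes
\[
P_H(p)=P(p)+\eps M\cdot\bbE\bigl[T_\infty/H\bigr].
\]
Here $T_\infty$ refers to a patch of size $H$, and the expectation is over $\xi$ and the arrival times. By Eq.~\eqref{eq:Tbounds}, $T_\infty/H\leq\min\{1,\;t_j/H+1/(1+K_j)\}$. Letting $H\to\infty$ and then $j\to\infty$, we see that $T_\infty/H\to0$ almost surely when $p<1$. By bounded convergence,
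\begin{equation}\label{eq:PH}
P_H(p)\to P(p)\qquad\text{for every }p\in[0,1).
\end{equation}
So for each $p\neq p_\eps$ and all large $H$, the quantity $P_H(p)-(1+\eps)Mp$ has the sign of $p_\eps-p$. By Lemma~\ref{lem:limit}, applied to the enriched habitat, its limiting ESS tends to $p_\eps$ as $H\to\infty$. Hence $\Pi(\eps)=(1+\eps)Mp_\eps=P(p_\eps)$. The middle expression tends to $Mp_\infty$ as $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
For every enrichment and every $n$, Lemmas~\ref{lem:ess} and~\ref{lem:enrich} give $\pi_\star'\geq\tau'\geq\tau\geq P(0)$. This proves the last assertion.

Claim~\ref{claim:contested} shows that (i) and (ii) are equivalent. If they hold, then $P$ is continuous and strictly increasing. By Claim~\ref{claim:windfall}, $\Pi$ then decreases strictly from $\pi_\infty$ to $P(0)$. This implies (iv), which implies (iii). If they fail, then $\Pi(\eps)=P(0)$ for all $\eps$, and letting $\eps\to0$ gives $\pi_\infty=P(0)$. By the last assertion, (iii) fails.
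\end{proof}

\subsection{The decline does not depend on mixed strategies}

The following observation applies, for instance, to bounded patch sizes with $t_j=j$, both before and after windfalls are added.

\begin{observation}\label{obs:all}
Suppose that $\int\sum_j(F-t_j)^+d\mu<\infty$. For any sequence of coarse correlated equilibria of the $n$-animal games, the mean payoff converges to $\pi_\infty$.
\end{observation}
\begin{proof}
The $j$-th summands of Eqs.~\eqref{eq:Lambda} and~\eqref{eq:b} are at most $\int(F-t_j)^+d\mu$, and these bounds are summable. Hence $D=\Lambda_\infty-M$ is continuous on $[0,1]$. By the proof of Lemma~\ref{lem:limit}, $(p-p_\infty)D(p)>0$ for $p\neq p_\infty$.

For fixed $j$, sampling $j-1$ coordinates with and without replacement gives laws whose total variation distance tends to $0$, uniformly in $k$. So $b_k=\Lambda_\infty(1-k/n)+o(1)$ uniformly in $k$. By Eq.~\eqref{eq:pure}, $\pi_\scrounger(k)-\pi_\producer(k)=D(1-k/n)+o(1)$, again uniformly.

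Let $w$ be the fraction of producers. Averaging the two equilibrium conditions over the animals gives $\bbE[wD(w)]\leq o(1)$ and $\bbE[(1-w)D(w)]\geq-o(1)$. Therefore
\[
\bbE\bigl[(w-p_\infty)D(w)\bigr]=(1-p_\infty)\,\bbE[wD(w)]-p_\infty\,\bbE[(1-w)D(w)]\leq o(1).
\]
It follows that $w\to p_\infty$ in probability, and the mean payoff $M\,\bbE[w]$ tends to $\pi_\infty$.
\end{proof}

\section{Analysis of Population Density}\label{sec:population}

Fix a finite measure on patch sizes, with supply $M$. For a density $N>0$, let $t_j$ be the distance from the finder to the $j$-th nearest point of a Poisson process of intensity $N$ in the plane, independently of the patch size. This defines a habitat, whose large-group payoff we denote by $\pi_\infty(N)$. Suppose that an animal needs an intake $\delta\in(0,M)$ to replace itself.

\begin{theorem}\label{thm:population}
In this planar model, there is a unique density $N_\star$ with $\pi_\infty(N_\star)=\delta$. Intake exceeds $\delta$ at lower densities and falls short of it at higher ones. The fraction of scroungers at $N_\star$ is $q=1-\delta/M$.

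Any $\eps$-enrichment that adds patches or increases their sizes, keeping the same law of arrival times, satisfies
\[
\frac{N_\star'}{N_\star}\geq\frac{(1+\eps)\,q}{q+\eps}.
\]
For $(\eps,H)$-windfalls, the ratio converges to this bound as $H\to\infty$.
\end{theorem}
\begin{proof}
When animals produce with probability $p<1$, the scroungers form a Poisson process of intensity $z=(1-p)N$. So $P(p)=g\bigl((1-p)N\bigr)$ for a function $g$ on $(0,\infty)$ that does not depend on $N$. Almost surely $t_j\to\infty$, and $t_1<F$ has positive probability. By Lemma~\ref{lem:limit} and Claim~\ref{claim:contested}, $g$ is continuous and strictly decreasing.

The scroungers' distances can be realized as $s_j/\sqrt z$, where the $s_j$ are the distances at intensity $1$. By Eq.~\eqref{eq:Tbounds} and dominated convergence, $g(z)\to M$ as $z\to0$, and $g(z)\to0$ as $z\to\infty$. Hence there is a unique $z_\star$ with $g(z_\star)=\delta$.

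Apply Lemma~\ref{lem:limit} at $p=\delta/M=1-q$. It shows that $\pi_\infty(N)-\delta$ has the sign of $g(qN)-\delta$. This proves the first part, with
\[
N_\star=z_\star/q .
\]

After enrichment, the same argument gives $N_\star'=z_\star'/q'$, where
\[
q'=1-\frac\delta{(1+\eps)M}=\frac{q+\eps}{1+\eps}.
\]
Therefore
\[
\frac{N_\star'}{N_\star}=\frac{z_\star'}{z_\star}\cdot\frac{(1+\eps)\,q}{q+\eps}.
\]
Adding or enlarging patches cannot decrease $g$ at any point, so $z_\star'\geq z_\star$. This proves the inequality. For windfalls, the enriched function converges pointwise to $g$ by Eq.~\eqref{eq:PH}. All these functions are strictly decreasing, so $z_\star'\to z_\star$ as $H\to\infty$, which completes the proof.
\end{proof}

\end{document}
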